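# HOW MANY PENALTY PROBLEMS DOES A MONOTONE VARIATIONAL INEQUALITY NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian showed that, given a feasible point, two exterior penalty minimizations meet any preassigned feasibility tolerance. We ask what remains of this when a continuous monotone map $F:R^n\to R^n$ is added to a convex program, turning it into a variational inequality. Let $\nu(F)$ be the worst-case number of exactly solved penalty problems needed by a deterministic method which knows $F$ but sees the convex data only at a given feasible point and at the computed solutions. We prove that $\nu(F)=2$ if and only if $F$ is rectangular in the sense of Brezis and Haraux. If $F$ is real analytic, strictly monotone, onto or piecewise affine, then $\nu(F)$ is either 2 or infinite, and a theorem of the alternative tells which. For polynomial $F$ a rank test decides, and rectangularity coincides with paramonotonicity. For $C^\infty$ maps every integer from 2 on occurs, and arbitrarily large finite values occur in six variables.

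AMS (MOS) Classification: 90C33, 47H05, 90C25

Key Words: Penalty functions, variational inequalities, monotone maps, theorems of the alternative

## 1. Introduction

Our subject is the variational inequality of finding $\bar x\in X$ such that

$$(1.1)\qquad F(\bar x)(x-\bar x)+f(x)-f(\bar x)\ge0\quad\text{for all }x\in X:=\{x\in X_0\mid Q(x)=0\}.$$

Throughout, $F:R^n\to R^n$ is continuous and monotone, $X_0\subset R^n$ is convex, and $f:X_0\to R$ and $Q:X_0\to R_+$ are convex. With $P(x,\alpha):=f(x)+\alpha Q(x)$, the exterior penalty problem asks for $x(\alpha)\in X_0$ such that

$$(1.2)\qquad F(x(\alpha))(x-x(\alpha))+P(x,\alpha)-P(x(\alpha),\alpha)\ge0\quad\text{for all }x\in X_0.$$

Such a point satisfies the inequality in (1.1) and lacks only feasibility. Given a tolerance $\delta>0$, one therefore wants an $\alpha$ with $Q(x(\alpha))\le\delta$.

For $F=0$, Mangasarian [10, Theorem 2.3] showed that two penalty problems are enough. If $\hat x\in X$, then any $\alpha_2>\alpha_1$ with $\alpha_2\ge(f(\hat x)-f(x(\alpha_1)))/\delta$ will do. No constraint qualification or bound on the solutions is needed. The other main tool of [10] is the theory of monotone complementarity problems, which suggests asking whether two problems remain enough for monotone $F$ and, if not, whether more will help.

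To make this precise, call $(X_0,f,Q,\hat x)$ a *problem* if $\hat x\in X$ and (1.2) is solvable for every $\alpha>0$. A *method* is a deterministic rule which knows $F$, $\delta$, $\hat x$ and $f(\hat x)$. At step $j$ it chooses any $\alpha_j>0$ and receives an exact solution $x^j$ of (1.2), together with $f(x^j)$ and $Q(x^j)$. Let $\nu(F)$ be the least $k$ for which some method attains $Q(x^j)\le\delta$ within $k$ steps, whatever the problem, the tolerance and the solutions returned. If there is no such $k$, put $\nu(F)=\infty$. Only penalty problems are counted, not the work done between them.

The answer involves

$$(1.3)\qquad \phi(z,v):=\sup_{x\in R^n}\,(F(x)-v)(z-x),$$

which is Fitzpatrick's function [7] less $zv$. The map $F$ is *rectangular* if $\phi(z,F(y))<\infty$ for all $y$ and $z$. Brezis and Haraux [5] introduced this condition to describe the range of a sum of monotone operators.

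In Section 2 we show that $\nu(F)=2$ exactly for rectangular maps (Theorem 2.6). In Section 3 we identify a linear inequality which makes every method fail, and show that for four large classes of maps either this inequality holds or two steps suffice (Theorem 3.4). Section 4 reduces the polynomial case to a rank test and gives a computable second parameter. Section 5 shows that the dichotomy fails for smooth maps: $\nu(F)$ can be any integer $k\ge2$ (Theorem 5.1), and its finite values are not bounded in terms of $n$ (Theorem 5.2).

Penalty methods for monotone problems are classical under coercivity [9]. More recent work [1,2,11] proves asymptotic convergence for solvable problems under conditions on the parameters. We know of no earlier study of the number of penalty problems needed for (1.1). For monotone matrices, rectangularity, paramonotonicity and the rank condition of Section 4 are known to be equivalent [3,8]. For general monotone operators neither of the first two implies the other [4]. Theorem 4.1 extends the equivalence to polynomial maps of every degree.

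A word on notation. The scalar product of $x$ and $y$ is written $xy$, the norm is Euclidean, and $t_+=\max\{t,0\}$. Superscripts distinguish vectors and subscripts denote components. The Jacobian of $F$ is $\nabla F$. If $X_0$ is compact and $f$ and $Q$ are continuous, then (1.1) and (1.2) are solvable by Kakutani's fixed point theorem. We use this without further mention.

## 2. When Two Penalty Problems Suffice

Our positive results rest on two inequalities. The second is the computation of [10, Theorem 2.3] with the terms in $F$ carried along.

**2.1 Proposition** Let $x^1$ and $x^2$ solve (1.2) for $\alpha_1$ and $\alpha_2$. Then

$$(2.1)\qquad D_1:=f(\hat x)-P(x^1,\alpha_1)+F(x^1)(\hat x-x^1)\ge0,$$

$$(2.2)\qquad 0\le(F(x^2)-F(x^1))(x^2-x^1)\le(\alpha_2-\alpha_1)(Q(x^1)-Q(x^2)),$$

$$(2.3)\qquad (\alpha_2-\alpha_1)Q(x^2)\le D_1+(F(x^2)-F(x^1))(\hat x-x^2).$$

In particular $Q(x^2)\le Q(x^1)$ if $\alpha_2>\alpha_1$.

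**Proof** Inequality (2.1) is (1.2) for $x^1$ tested at $\hat x$. For (2.2), test $x^1$ at $x^2$ and $x^2$ at $x^1$, add, and use monotonicity. For (2.3), test $x^1$ at $x^2$ and $x^2$ at $\hat x$, and add. □

**2.2 Theorem** Let $x^1$ solve (1.2) for $\alpha_1$, and suppose that $K:=D_1+\phi(\hat x,F(x^1))$ is finite. If

$$(2.4)\qquad \alpha_2>\alpha_1\quad\text{and}\quad\alpha_2\ge\alpha_1+K/\delta,$$

then every solution $x^2$ for $\alpha_2$ satisfies $Q(x^2)\le\delta$.

**Proof** The right side of (2.3) is at most $K$. □

**2.3 Remark** If $F=\nabla h$ with $h$ convex, then

$$\phi(\hat x,F(x^1))\le h(\hat x)-h(x^1)-F(x^1)(\hat x-x^1).$$

Hence, when $Q(x^1)>\delta$, condition (2.4) asks no more than the rule of [10] for the objective $f+h$.

The next lemma shows that (2.3) can hold with equality.

**2.4 Lemma** Prescribe $\alpha_1>0$, points $\hat x\ne x^1$, and values $f(\hat x)$, $f(x^1)$ and $Q(x^1)>0$ satisfying (2.1). For a point $x$ off the line through $\hat x$ and $x^1$ put

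$$A(x):=D_1+(F(x)-F(x^1))(\hat x-x),\qquad B(x):=(F(x)-F(x^1))(x-x^1).$$

Let $s>0$, $A(x)\ge0$ and $A(x)+B(x)\le sQ(x^1)$. Then there is a problem with the prescribed values in which $x^1$ solves (1.2) for $\alpha_1$, the point $x$ solves it for $\alpha_1+s$, and $Q(x)=A(x)/s$.

**Proof** Let $X_0$ be the triangle with vertices $\hat x$, $x^1$ and $x$. Let $f$ and $Q$ be affine on it, with the prescribed values and with

$$Q(\hat x)=0,\qquad Q(x)=A(x)/s,\qquad f(x)=P(x^1,\alpha_1)-\alpha_1Q(x)-F(x^1)(x-x^1).$$

It suffices to test (1.2) at the vertices. For the solution $x^1$, the left side of (1.2) equals $D_1$ at $\hat x$ and $0$ at $x$. For the solution $x$, it equals $A(x)-sQ(x)=0$ at $\hat x$ and $sQ(x^1)-A(x)-B(x)\ge0$ at $x^1$. □

**2.5 Corollary** The constant $K$ in (2.4) is best possible. Precisely, let $n\ge2$, $Q(x^1)>0$ and $0<K'<K$. For every sufficiently small $\delta$, some problem with the same $\hat x$, $f(\hat x)$ and first step has a solution for $\alpha_1+K'/\delta$ with $Q>\delta$.

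**Proof** By continuity some $x$ off the line has $A(x)>K'$. Apply Lemma 2.4 with $s=K'/\delta$. □

**2.6 Theorem** (Two steps suffice $\iff$ rectangularity) We always have $\nu(F)\ge2$, with equality if and only if $F$ is rectangular.

**Proof** Take $\delta=1$, any $\hat x\ne x^1$, and $f(\hat x)=0$. When the method has chosen $\alpha_1$, return $x^1$ with $Q(x^1)=4$ and with $f(x^1)$ chosen so that $D_1=0$. This answer is correct for affine data on the segment $[\hat x,x^1]$. Hence $\nu(F)\ge2$, and Theorem 2.2 gives equality for rectangular $F$.

Now let $\phi(z,F(x^1))=\infty$ for some $z$ and $x^1$, so that $z\ne x^1$. Take $\hat x=2z-x^1$, answer the first step as above, and let the method choose $\alpha_2$. We have $B(x)\ge0$ and

$$A(x)-B(x)=2(F(x)-F(x^1))(z-x).$$

The right side is unbounded above on $R^n$. On the line $x=x^1+t(z-x^1)$ it is bounded above, since by monotonicity it is nonpositive for $t\notin[0,1]$. So some $x$ off this line has $A(x)\ge B(x)$ and $A(x)>2\alpha_2$.

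Lemma 2.4 with $s=A(x)/2$ gives a problem having a solution with $Q=2$ for a parameter larger than $\alpha_2$. By Proposition 2.1 every solution for $\alpha_2$ has $Q\ge2$. Thus both steps fail. □

## 3. A Theorem of the Alternative

We need two results of Minty [13, Theorems 12.12 and 12.41]. First, the map $x\mapsto x+F(x)$ is onto. Second, the closure of $F(R^n)$ is convex, and its relative interior, which we call $W$, is contained in $F(R^n)$.

**3.1 Theorem** Exactly one of the following holds.

(I) $\phi(z,v)<\infty$ for all $z\in R^n$ and all $v\in W$.

(II) There exist $a,b\in R^n$ and $c\in R$ such that

$$(3.1)\qquad b\ne0,\qquad ab=0,\qquad aF(x)+bx\le c\quad\text{for all }x\in R^n.$$

In case (II), $v+\alpha b\in W$ for all $v\in W$ and $\alpha\ge0$.

**Proof** Neither statement is affected by translating the argument or the value of $F$. So we may assume that a chosen point of $W$ is $0=F(0)$. Then $xF(x)\ge0$ for all $x$.

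Suppose (II) holds. For $s>0$ solve $x+w=s(a+b)$ with $w=F(x)$. Then

$$\|w-sb\|^2=-(x-sa)(w-sb)=-xw+s(aw+bx)\le sc-xw.$$

Hence $0\le xw\le sc$ and $\|w-sb\|\le\sqrt{sc}$. For any $z$ with $bz>c$,

$$w(z-x)\ge s(bz-c)-\|z\|\sqrt{sc}\to\infty\quad\text{as }s\to\infty,$$

so (I) fails. Also $w/s\to b$. Thus $b$ is a direction of recession of the closure of $F(R^n)$, and therefore of $W$ [12, Theorem 8.2 and Corollary 8.3.1].

Suppose (I) fails, at $v=0$. Then there are $z$ and points $x^i$, with $w^i=F(x^i)$, such that $w^i(z-x^i)\to\infty$. It follows that $\|w^i\|\to\infty$ and that eventually $0\le w^ix^i\le\|z\|\,\|w^i\|$. Let $L$ be the span of $F(R^n)$, let $a^i$ be the projection of $x^i/\|w^i\|$ on $L$, and let $b^i=w^i/\|w^i\|$. Monotonicity gives

$$(3.2)\qquad a^iF(y)+b^iy\le\|z\|+yF(y)/\|w^i\|\quad\text{for all }y.$$

Since $0\in W$, we can choose finitely many $y$ whose images form a basis of $L$ together with its negatives. For these $y$, (3.2) shows that $\{a^i\}$ is bounded. An accumulation point $(a,b)$ of $\{(a^i,b^i)\}$ has $\|b\|=1$ and $aF(y)+by\le\|z\|$ for all $y$. Finally $ab=0$, because $a^ib^i=w^ix^i/\|w^i\|^2\to0$. □

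For $F=0$ the penalty term tends to zero as $\alpha\to\infty$ [10, Theorem 2.5]. Under (II) even this conclusion is lost.

**3.2 Theorem** (Alternative (II) $\Longrightarrow$ no number of steps suffices) Let (3.1) hold, let $v\in W$, and take

$$X_0=R^n,\qquad f(x)=-vx,\qquad Q(x)=(c-av+2-bx)_+.$$

Then $X$ is a halfspace, (1.2) is solvable for every $\alpha>0$, and every solution has $Q\ge2$. In particular $\nu(F)=\infty$.

**Proof** A point $x$ solves (1.2) if and only if $v-F(x)\in\alpha\partial Q(x)$. This forces $F(x)=v+sb$ for some $s\in[0,\alpha]$. Whenever $F(x)$ has this form, (3.1) gives $bx\le c-av$, that is, $Q(x)\ge2$.

By Theorem 3.1 some $x$ has $F(x)=v+\alpha b$. There $Q(x)\ge2$, so $\nabla Q(x)=-b$ and $x$ is a solution. □

The failure of every method does not depend on (1.1) being unsolvable. After $k$ steps, replace $X_0$ by the convex hull of $\hat x,x^1,\dots,x^k$. All the answers remain correct, and (1.1) now has a solution.

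Alternative (I) is weaker than rectangularity only because $F$ may take values outside $W$. To exclude such values we use the following lemma.

**3.3 Lemma** Let $a\ne0$. If $aF$ is constant on one line parallel to $a$, then $aF$ is affine on $R^n$.

**Proof** After translation, $F(0)=0$ and $aF(ta)=0$ for all $t$. Monotonicity gives

$$yF(ta)+t\,aF(y)\le yF(y)\quad\text{for all }t\text{ and }y.$$

Taking for $y$ the coordinate vectors and their negatives shows that $F(ta)/t$ is bounded for $|t|\ge1$. Let $b^+$ and $b^-$ be accumulation points of it as $t\to+\infty$ and $t\to-\infty$. Then $b^+y+aF(y)\le0\le b^-y+aF(y)$ for all $y$. Hence $b^+=b^-$ and $aF(y)=-b^+y$. □

We call $F$ *piecewise affine* if $R^n$ is a finite union of polyhedra on each of which $F$ is affine.

**3.4 Theorem** (Two steps or no finite number) Let $F$ be real analytic, strictly monotone, onto or piecewise affine. If (3.1) has a solution $(a,b,c)$, then $\nu(F)=\infty$. If it has none, then $F$ is rectangular, $\nu(F)=2$, and $Q(x(\alpha))=O(1/\alpha)$ in every problem.

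**Proof** By Theorems 2.2, 2.6 and 3.2, it suffices to show that a map which is not rectangular satisfies (II). In the first three cases this follows from Theorem 3.1 once we know that $F(R^n)=W$, which is clear if $F$ is onto.

Suppose $F(y)\notin W$. A supporting hyperplane gives an $a$ such that $aF$ is nonconstant and is maximized at $y$. By monotonicity $aF(y+ta)$ is then constant for $t\ge0$. This is impossible for strictly monotone $F$. For analytic $F$ it extends to all real $t$, so $aF$ is affine by Lemma 3.3. A nonconstant affine function has no maximum, so we again have a contradiction.

Finally let $F$ be piecewise affine and not rectangular. After translation, $F(0)=0$ and the quadratic function $F(x)(z-x)$ is unbounded above on one of the polyhedra. By a theorem of Eaves [6], a quadratic function which is unbounded above on a polyhedron is unbounded above on some ray $x^0+ta$, $t\ge0$, in it. Write $F(x^0+ta)=F(x^0)+tb$.

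Monotonicity gives $ab\ge0$, and unboundedness then gives $ab=0$. Also $b\ne0$, since $F(x)(z-x)\le F(x)z$. Dividing

$$(F(x^0)+tb-F(x))(x^0+ta-x)\ge0$$

by $t$ and letting $t\to\infty$ yields (3.1) with $c=aF(x^0)+bx^0$. □

## 4. Penalty Functions for Polynomial Maps

The map $F$ is *paramonotone* if $(F(x)-F(y))(x-y)=0$ implies $F(x)=F(y)$. For polynomial $F$, fix any cube $C$ of unit volume and define the averaged Jacobian $M:=\int_C\nabla F(y)\,dy$.

**4.1 Theorem** For a monotone polynomial map $F$ the following are equivalent:

(a) $\nu(F)=2$, that is, $F$ is rectangular;

(b) $\operatorname{rank}(M+M^T)=\operatorname{rank}M$;

(c) $F$ is paramonotone.

If they fail, then $\nu(F)=\infty$.

**Proof** Let $N=\ker(M+M^T)$. The polynomial $a\nabla F(y)a$ in $y$ is nonnegative and has integral $aMa$ over $C$. So a nonzero $a$ lies in $N$ if and only if $aF$ is constant on every line parallel to $a$. By Lemma 3.3 one such line is enough, and $aF$ is then affine.

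For $a\in N$ the gradient $\nabla F(y)^Ta$ is therefore constant, and equals $M^Ta=-Ma$. Positive semidefiniteness gives $\nabla F(y)a=-\nabla F(y)^Ta=Ma$. Thus

$$(4.1)\qquad aF(x)=aF(0)-(Ma)x,\qquad F(x+a)=F(x)+Ma\qquad(a\in N).$$

Since $\ker M\subset N$, condition (b) says that $Ma=0$ for all $a\in N$.

The equation $(F(x+a)-F(x))a=0$ holds if and only if the nondecreasing polynomial $t\mapsto aF(x+ta)$ is constant, that is, if and only if $a\in N$. By (4.1), conditions (b) and (c) are equivalent.

If $a\in N$ and $Ma\ne0$, then (4.1) gives (3.1) with $b=Ma$. Conversely, let (3.1) hold. The nondecreasing polynomial $aF(ta)$ is bounded above and so is constant, whence $a\in N$. By (4.1) the function $(b-Ma)x$ is bounded above, so $Ma=b\ne0$. Hence (b) fails exactly when (II) holds, and Theorem 3.4 completes the proof. □

Evaluating (1.3) means maximizing a polynomial which need not be concave. However, any upper bound on $\phi$ can be used in (2.4), and one is obtained from a single linear system. A related quadratic lower bound for convex polynomials appears in [14].

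**4.2 Theorem** Let $F$ be a monotone polynomial map of degree at most $2r-1$ which satisfies (b). Center $C$ at $\hat x$ and let $v=F(x^1)$. Then

$$(4.2)\qquad \phi(\hat x,v)\le\max_x\int_C\big[(F(y)-v)(y-x)-r^{-2}(x-y)\nabla F(y)(x-y)\big]\,dy<\infty.$$

The function maximized is a concave quadratic.

**Proof** The polynomial $q(t)=(x-y)\nabla F(y+t(x-y))(x-y)$ is nonnegative and has degree at most $2r-2$. The $r$-point Gauss–Radau rule on $[0,1]$ is exact for this degree, has positive weights, and gives weight $r^{-2}$ to the node $0$. Therefore

$$(F(x)-F(y))(x-y)=\int_0^1q(t)\,dt\ge r^{-2}q(0).$$

It follows that the integrand in (4.2) is at least $(F(x)-v)(y-x)$, whose integral is $(F(x)-v)(\hat x-x)$.

The quadratic in (4.2) has Hessian $-r^{-2}(M+M^T)$. For $a\in N$, condition (b) and (4.1) give $a(F(y)-v)=0$ and $\nabla F(y)a=\nabla F(y)^Ta=0$. So the quadratic is invariant under translation by $N$, and it attains its maximum. □

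**4.3 Remark** Theorem 4.1 does not extend to analytic maps. The map

$$F(x)=(-x_2,x_1)+x/\sqrt{1+\|x\|^2}$$

is analytic and strictly monotone on $R^2$, hence paramonotone. Yet (3.1) holds with $a=(1,0)$, $b=(0,1)$ and $c=1$, so $\nu(F)=\infty$.

## 5. Maps for Which Further Penalty Problems Help

In this section $\psi$ is the convex $C^\infty$ function which vanishes for $t\le0$ and has $\psi'(t)=t\exp(1-1/t)$ for $t>0$. Note that $\psi'(1)=1$ and $\psi'(t)\to\infty$. The first construction uses the function $\|\xi\|-\xi_3$, familiar from Duffin's example of a duality gap.

**5.1 Theorem** For every $r\ge1$ there is a monotone $C^\infty$ map $F$ on $R^{3r}$ with $\nu(F)=r+2$.

**Proof** For $\xi\in R^3$ put

$$\rho(\xi)=\|\xi\|-\xi_3,\qquad h(\xi)=\psi(\rho(\xi)),\qquad G(\xi)=(-\xi_2,\xi_1,0)+\nabla h(\xi).$$

The function $h$ is convex. It is $C^\infty$ even at the origin, because all derivatives of $\psi$ vanish at $0$ while those of $\rho$ grow at most like powers of $1/\|\xi\|$. On the ray $Z=\{\rho=0\}$ we have $G=0$. Off $Z$ we have $G_3=-\psi'(\rho)\rho/\|\xi\|<0$. Let $F$ act as $G$ on each of $r$ blocks of three variables.

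*Upper bound.* We first claim that if $v\in R^3$ has $v_3=-\varepsilon<0$, then for every $\hat\xi$

$$(5.1)\qquad \sup_\xi\,(G(\xi)-v)(\hat\xi-\xi)<\infty.$$

Put $\sigma=(\xi_1^2+\xi_2^2)^{1/2}$. By convexity of $h$, the expression is at most $c+c\sigma-\psi(\rho)-\varepsilon\xi_3$ for some constant $c$. On $Z$ this is at most $c$. Off $Z$ we have $\xi_3=(\sigma^2-\rho^2)/(2\rho)$, and maximizing over $\sigma$ gives the bound

$$c+\Big(\frac{c^2}{2\varepsilon}+\frac\varepsilon2\Big)\rho-\psi(\rho),$$

which is bounded above. This proves (5.1).

After $j$ steps, average (2.3) over the $j$ known solutions. Any solution $x$ for a parameter $\alpha$ then satisfies

$$(5.2)\qquad (\alpha-\bar\alpha)Q(x)\le\bar D+(F(x)-\bar w)(\hat x-x),$$

where $\bar\alpha$, $\bar D$ and $\bar w$ are the averages of the $\alpha_i$, of the numbers (2.1) and of the $F(x^i)$.

Call a block *used* if it lies off $Z$ in one of the known solutions. In a used block the third component of $\bar w$ is negative, so (5.1) bounds the contribution of that block to (5.2). An unused block contributes zero if $x$ again lies in $Z$ there. The method can therefore choose $\alpha$ so large that the next solution either has $Q\le\delta$ or uses a new block. Thus $\nu(F)\le r+2$.

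*Lower bound.* Let $\delta=1$, let every block of $\hat x$ be $(0,1,0)$, and let $f(\hat x)=0$. Given $0<\beta_1\le\dots\le\beta_{r+1}$, put $\kappa_j=(r+2)(\beta_{j+1}+1)$ for $0\le j\le r$. For $1\le j\le r$ let $d^j$ equal $(\kappa_j,0,(\kappa_j^2-1)/2)$ in block $j$ and zero elsewhere. The nonzero block of $d^j$ has $\rho=1$. For $\lambda\in[0,1]^r$ put $x[\lambda]=\sum_j\lambda_jd^j$. Then

$$F(x[\lambda])\,d^j=\psi'(\lambda_j),\qquad F(x[\lambda])\,\hat x=\sum_j\lambda_j\kappa_j.$$

Let $X_0$ be the convex hull of $\hat x$ and all the $x[\lambda]$. Since $\hat x,d^1,\dots,d^r$ are linearly independent, there are affine $f$ and $Q$ which vanish at $\hat x$ and satisfy

$$f(x[\lambda])=-\kappa_0+\sum_j\lambda_j\beta_j,\qquad Q(x[\lambda])=r+2-\sum_j\lambda_j\ge2.$$

For $\alpha\le\beta_{r+1}$ define $\lambda\in[0,1]^r$ by $\psi'(\lambda_j)=\min\{1,(\alpha-\beta_j)_+\}$. We claim that $x[\lambda]$ solves (1.2). At a test point $x[\mu]$ the left side of (1.2) is

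$$\sum_j(\psi'(\lambda_j)+\beta_j-\alpha)(\mu_j-\lambda_j)\ge0.$$

At $\hat x$ it equals its value at $x[0]=0$ plus $\kappa_0+\sum_j\lambda_j\kappa_j-(r+2)\alpha$. The indices with $\lambda_j=1$ form an initial segment $1,\dots,l$, possibly with $l=0$, and $\alpha\le\beta_{l+1}+1$. Hence $\kappa_l\ge(r+2)\alpha$, which proves the claim.

If $\alpha\le\beta_j$, then $\lambda_i=0$ for $i\ge j$. This solution and its values of $f$ and $Q$ then depend only on $\beta_1,\dots,\beta_j$. So we may answer step $j$ after setting $\beta_j=\max\{\alpha_1,\dots,\alpha_j\}$. The first $r+1$ answers are all correct for the resulting problem, and all have $Q\ge2$. □

In Theorem 5.1 each extra step costs three variables, which might suggest that the finite values of $\nu$ are bounded in terms of $n$. They are not.

**5.2 Theorem** For every $k\ge1$ there is a monotone $C^\infty$ map $F$ on $R^6$ with $k<\nu(F)\le k+6$.

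**Proof** For $z\in R^4$ and $s\ge2$ put

$$Sz=(-z_2,z_1,-z_4,z_3),\qquad h_0(z)=\sqrt{1+\|z\|^2},\qquad\tau(s)=\log_2\log_2s,$$

$$p^+(s)=(s,0,s^{2/3},0),\qquad p^-(s)=(s,0,0,s^{2/3}).$$

For two such points $p$ and $p'$, with parameters $s$ and $s'$,

$$(5.3)\qquad |(Sp)p'|=\begin{cases}0&\text{if their signs agree,}\\(ss')^{2/3}&\text{otherwise.}\end{cases}$$

Let $T=2^{k+1}$. Let $E$ be the closed set consisting of

- the points $p^+(s)$ with $\tau(s)$ at distance at least 1 from the odd multiples of $T$, and
- the points $p^-(s)$ with $\tau(s)$ at distance at least 1 from the even multiples of $T$.

Choose a $C^\infty$ function $\gamma\ge0$ with zero set $E$ such that $h_0\pm\gamma$ are convex. Following Whitney, it suffices to cover the complement of $E$ by countably many open balls contained in it, and to sum bump functions on these balls with sufficiently small positive coefficients. Convexity can be preserved because the Hessian of $h_0$ is everywhere positive definite. Define

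$$\omega(\sigma,y)=\sqrt{\sigma^2+y^2+\psi(1-y)^2}-y,$$

$$h(z,y)=h_0(z)+\omega(\gamma(z),y)+\psi(\|z\|^2+1-y).$$

The function $\omega$ is smooth, nonnegative and convex, with $|\partial_\sigma\omega|\le1$. So $h_0+\omega(\gamma,y)$ is a supremum of convex functions $h_0+\theta\gamma+\theta'y+\theta''$ with $|\theta|\le1$. Hence $h$ is convex. For $x=(z,y,t)\in R^6$ put

$$F(x)=(Sz+\nabla_zh,\ \partial_yh,\ 0).$$

We have $\partial_yh\le0$, with equality exactly when $z\in E$ and $y\ge\|z\|^2+1$. Call such points *flat*. At a flat point $F=(Sz+\nabla h_0(z),0,0)$.

*Upper bound.* Suppose a solution $x^j$ is not flat, and let $\partial_yh=-\varepsilon<0$ there. By convexity of $h$, for some constant $c$,

$$(F(x)-F(x^j))(\hat x-x)\le c+c\|z\|-h(z,y)-\varepsilon y.$$

This is bounded above, because $h\ge\psi(\|z\|^2+1-y)\ge\varepsilon(\|z\|^2+1-y)-c'$ for some $c'$. By Theorem 2.2 one more step suffices. It remains to choose $k+5$ parameters whose solutions cannot all be flat with $Q>\delta$.

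Take $\alpha_1=1$ and all later $\alpha_j\ge2$, and suppose that all the solutions are flat with $Q>\delta$. Then $Q(x^j)\le Q(x^1)$. The constants implied below depend only on what is known after the first step.

By (2.2),

$$(1-\|\nabla h_0(z^1)\|)\,\|z^j\|-O(1)\le(\nabla h_0(z^j)-\nabla h_0(z^1))(z^j-z^1)=O(\alpha_j).$$

By (2.3) and $(Sz^j)z^j=0$, we have $(\alpha_j-1)\delta=O(1+\|z^j\|)$. Hence $z^j=p^\pm(s_j)$, where both $s_j/\alpha_j$ and $\alpha_j/s_j$ are $O(1)$.

Testing $x^1$ at $x^j$ and $x^j$ at $\hat x$ gives $|f(x^j)|=O(\alpha_j)$. Testing $x^i$ and $x^j$ at each other then gives $|(Sz^i)z^j|=O(\alpha_i+\alpha_j)$. By (5.3), solutions of opposite signs satisfy

$$(5.4)\qquad(\alpha_i\alpha_j)^{2/3}=O(\alpha_i+\alpha_j).$$

For large parameters, (5.4) is impossible if $|\tau(\alpha_i)-\tau(\alpha_j)|\le1/2$, because $\frac23(1+2^{-1/2})>1$.

The method now picks a sufficiently large even integer $m$ and takes $\tau(\alpha_2)=mT$ and $\tau(\alpha_3)=(m+1)T$. For large $m$ we have $|\tau(s_j)-\tau(\alpha_j)|<1$, so the definition of $E$ forces the signs $+$ and $-$ respectively. Then $k+2$ bisections in $\tau$ produce opposite signs at distance $1/2$, contrary to (5.4). Thus $\nu(F)\le k+6$.

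*Lower bound.* Let $\varepsilon$ be given by Lemma A.1 of the Appendix. Take $\delta=1$, $H=2+32/\varepsilon$, $\hat x=(0,H,0,0,0,0)$ and $f(x)=t$.

When the method chooses $\alpha_j$, apply the lemma to $\sigma_j=\alpha_j+2$. This gives a class, its first member $s_j$, and an affine function $\ell_j$. Define $f_j$ and $Q_j>1$ by the identity

$$f_j+\alpha Q_j=(8/\varepsilon)\,\ell_j(\alpha+2)\quad\text{for all }\alpha.$$

Each new class receives a sign as follows. Start with sets $I^+$ and $I^-$ consisting of the even and of the odd multiples of $T$. Add $\tau(s_j)$ to the nearer set, and give the class the sign of that set. Each addition at most halves the distance between the sets, so after $k$ steps the distance is still at least 1. Therefore $z^j:=p^\pm(s_j)$, taken with the sign of the class, lies in $E$. Return the flat point $x^j=(z^j,\|z^j\|^2+1,f_j)$ with the values $f_j$ and $Q_j$.

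Write $x^0=\hat x$ and $f_0=Q_0=0$. We claim that

$$(5.5)\qquad F(x^j)(x^i-x^j)+f_i-f_j+\alpha_j(Q_i-Q_j)\ge0\qquad(1\le j\le k,\ 0\le i\le k).$$

This is trivial if $i$ and $j$ are in the same class. Suppose they are in different classes. If their signs differ, the smaller of $s_i$ and $s_j$ is at most the square root of the larger. So in all cases (5.3) gives $|(Sz^j)z^i|\le\max\{s_i,s_j\}$. Since $\|z^j\|\le\sqrt2\,s_j$ and $\|\nabla h_0\|\le1$, the first term of (5.5) is at least $-4\max\{s_i,s_j\}$. By (A.1) the remaining terms sum to at least $8\max\{\sigma_i,\sigma_j\}\ge4\max\{s_i,s_j\}$. Finally, for $i=0$,

$$F(x^j)(\hat x-x^j)\ge(H-2)s_j\ge16\sigma_j/\varepsilon\ge f_j+\alpha_jQ_j.$$

This proves (5.5).

Let $X_0$ be the convex hull of $x^0,\dots,x^k$, and put

$$Q(x)=\max_{1\le j\le k}\Big(Q_j-\frac{F(x^j)(x-x^j)+f(x)-f_j}{\alpha_j}\Big)_+.$$

By (5.5), $Q(x^i)=Q_i$ for $0\le i\le k$. The definition of $Q$ then shows that $x^j$ solves (1.2) for $\alpha_j$. So all $k$ answers are correct for this problem, and none meets the tolerance. □

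## Appendix

**A.1 Lemma** For each $k$ there is an $\varepsilon\in(0,1)$ with the following property. Positive numbers $\sigma_1,\dots,\sigma_k$ can be placed in classes as they arrive, each class receiving an affine function when it is created, so that the conditions below hold. Here $s_j$ is the first member of the class of $\sigma_j$, and $\ell_j$ is its function.

Each $\ell_j$ has slope at least 1, and $\ell_j(\sigma_j)\le2\sigma_j$. Also $\sigma_j/2\le s_j\le2\sigma_j$. For $i$ and $j$ in different classes,

$$(A.1)\qquad\ell_i(\sigma_j)-\ell_j(\sigma_j)\ge\varepsilon\max\{\sigma_i,\sigma_j\}.$$

**Proof** Put $\varepsilon_1=1/2$ and $\varepsilon_{t+1}=\varepsilon_t^3/64$, so that $\sum_t\varepsilon_t<1$. Start with $\ell_1(\sigma)=2\sigma$. We keep (A.1) true with $\varepsilon_t$ after $t$ arrivals.

In the construction below, arrival $t+1$ extends the range of a class by a factor of at most $(1-\varepsilon_t/8)^{-1}$, or creates a slope differing from an old one by $\varepsilon_t/2$. Hence members of a class always lie within a factor 2 of each other, and all slopes lie in $[3/2,5/2]$. Also (A.1) implies $\ell_j(\sigma_j)\le\ell_1(\sigma_j)=2\sigma_j$. So only (A.1) needs checking. Write $\varepsilon=\varepsilon_t$ and let $\sigma$ be the new number.

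*Case 1:* some $\sigma_j$ satisfies $|\sigma-\sigma_j|\le(\varepsilon/8)\max\{\sigma,\sigma_j\}$. Put $\sigma$ in the class of $\sigma_j$. Since slopes differ by at most 1 and $\sigma\le2\sigma_j$, every $i$ in another class satisfies

$$\ell_i(\sigma)-\ell_j(\sigma)\ge\varepsilon\max\{\sigma_i,\sigma_j\}-|\sigma-\sigma_j|\ge\tfrac38\varepsilon\max\{\sigma_i,\sigma\},$$

and also $\ell_j(\sigma_i)-\ell_i(\sigma_i)\ge\frac12\varepsilon\max\{\sigma_i,\sigma\}$.

*Case 2:* $\sigma$ lies between two members of one class. Put it in that class. The inequalities evaluated at $\sigma$ follow by interpolation, because the left side of (A.1) is affine in $\sigma_j$ and the right side is convex. Those evaluated at $\sigma_i$ follow from (A.1) for the larger of the two members.

*Case 3:* neither case applies. Choose a class whose function $\ell_*$ is smallest at $\sigma$. All its members lie on one side of $\sigma$. Let $\sigma_*$ be the nearest, and put $m=(\sigma+\sigma_*)/2$ and $\mu=\max\{\sigma,\sigma_*\}$. Create a class for $\sigma$ with the function

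$$\ell(\beta)=\ell_*(\beta)-\tfrac12\varepsilon\operatorname{sign}(\sigma-m)\,(\beta-m).$$

Since Case 1 does not apply, $g:=\ell_*(\sigma)-\ell(\sigma)\ge\varepsilon^2\mu/32$.

Consider first the inequalities evaluated at $\sigma$. If $\sigma_i\le2\mu/\varepsilon$, then

$$\ell_i(\sigma)-\ell(\sigma)\ge g\ge\varepsilon_{t+1}\max\{\sigma_i,\sigma\}.$$

If $\sigma_i>2\mu/\varepsilon$, then $\sigma_i$ is not in the class of $\sigma_*$, and (A.1) at $\sigma_*$ gives $\ell_i(\sigma)-\ell(\sigma)\ge\varepsilon\sigma_i-\mu\ge\varepsilon\sigma_i/2$.

Consider next those evaluated at $\sigma_i$. If $\sigma_i$ is in the class of $\sigma_*$, then

$$\ell(\sigma_i)-\ell_*(\sigma_i)\ge g\ge(\varepsilon^2/64)\max\{\sigma_i,\sigma\}.$$

Otherwise $\ell_*(\sigma_i)-\ell_i(\sigma_i)\ge\varepsilon\max\{\sigma_i,\sigma_*\}$. So $\ell(\sigma_i)-\ell_i(\sigma_i)$ is at least $\frac12\varepsilon\max\{\sigma_i,\sigma_*\}$ when $\sigma<\sigma_*$, and at least $\frac12\varepsilon\sigma_i+\frac14\varepsilon\sigma$ when $\sigma>\sigma_*$.

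In every case (A.1) holds with $\varepsilon_{t+1}$. □
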